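# A short proof of asymptotic normality for the debiased Huber estimator in high-dimensional mean regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Han, Huang, Lin and Shen (2022) showed that a one-step correction of the Huber lasso is asymptotically normal. Their model has sub-Gaussian covariates and an independent, possibly asymmetric error with finite mean and bounded density. We give a short, self-contained proof under weaker sparsity conditions. Only observations in a narrow, nonrandom band around the kinks of the Huber score contribute to the linearization error, so the Cauchy–Schwarz inequality can replace the usual empirical process argument. With $p$ parameters and $n$ observations, the nodewise penalty has order $\sqrt{\log p/n}$, and its constant is taken sufficiently large unless $p=O(n)$. An example shows that the theorem is false without this proviso.

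*Keywords:* Confidence interval; Debiased lasso; Huber loss; Linear model

## 1. Introduction

Penalized estimators are biased, and a standard way to obtain confidence intervals from them is to add a one-step correction. For least squares this was developed by Zhang and Zhang (2014), van de Geer et al. (2014) and Javanmard and Montanari (2014). Their analysis is short because the score is linear. With heavy-tailed errors one prefers the loss of Huber (1964), whose penalized versions were studied by Fan et al. (2017) and Sun et al. (2020). Its score has two kinks, and must be linearized at an estimate computed from the same data.

Janková and van de Geer (2016) handle this difficulty, for bounded covariates, by showing that the initial estimator is sparse and bounding the entropy of a class of functions indexed by sparse vectors. Loh (2018) uses a Taylor expansion and assumes a score with three derivatives. Han et al. (2022) treat the Huber score with an intercept, asymmetric errors and sub-Gaussian covariates. They work with restricted strong convexity, a sparse row of the precision matrix, and eigenvalue bounds for the sample Gram matrix. (Their proofs are in a supplement that we have not consulted, so this description rests on their main text.)

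In this article we reprove their main result, Theorem 2. If no fitted value is off by more than $\delta$, the score is exactly linear for every observation whose error is farther than $\delta$ from the kinks. Whether an observation lies in this band does not depend on the estimator. The remainder is therefore controlled by the Gram matrix of the observations in the band, and entrywise concentration of that matrix is enough.

With the customary large constant in the nodewise penalty, the probabilistic tools are the scalar inequalities of Markov, Hoeffding and Bernstein, and Lyapunov's central limit theorem. There is no covering, symmetrization, contraction or sample splitting, no bound on the sparsity of an estimator, and no imported lasso rate. One further textbook inequality allows arbitrarily small constants when the dimension is $O(n)$.

Several ingredients are borrowed. Bounding a remainder by the indicator of a neighbourhood of a kink is classical in fixed dimension (Pollard, 1991). Our consistency proof combines the convexity argument of Bühlmann and van de Geer (2011, Chapter 6) with the $\ell_1$-localization of Sun et al. (2020). Letting a few score coordinates exceed the penalty follows Sun and Zhang (2013). The use of the nodewise optimality conditions comes from the least squares papers above, and slow rates for the nodewise lasso appear in van de Geer (2017). What we add is the reduction of the remainder to a single Gram matrix, which we have not seen used for this problem.

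Section 2 describes the estimator and states the results. Section 3 shows that the nodewise penalty needs a restriction, and Section 4 concludes. All proofs are in Appendix A.

## 2. Homoscedastic linear model

### 2.1. Model and estimation method

We observe $n$ independent copies $(X_i,Y_i)$ of $(X,Y)$, where
$$Y=\mu^*+X^\top\beta^*+\epsilon,$$
$X\in\mathbb R^d$, and $\epsilon$ has mean zero and is independent of $X$. Put $p=d+1$, $Z=(1,X^\top)^\top$ and $\theta=(\mu,\beta^\top)^\top$, with coordinates numbered $0,\dots,d$. Write $\mathbb P_nf=n^{-1}\sum_if_i$ and $\|f\|_n^2=\mathbb P_nf^2$.

The Huber score is $\psi_\tau(x)=\max\{-\tau,\min(x,\tau)\}$, and the loss is $l_\tau(x)=\int_0^x\psi_\tau$. Let $\theta_\tau^*$ minimize $El_\tau(Y-Z^\top\theta)$, and let $\gamma_j^*$ minimize $E(X_j-Z_{-j}^\top\gamma)^2$. Define
$$e=Y-Z^\top\theta_\tau^*,\qquad \pi=P(|e|\le\tau),\qquad V_j=X_j-Z_{-j}^\top\gamma_j^*,\qquad v_j=EV_j^2 .$$

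The initial estimator $\theta_\tau^{init}$ is a minimizer of
$$\tfrac12\mathbb P_nl_\tau(Y-Z^\top\theta)+\lambda_n\|\beta\|_1, \tag{1}$$
and the nodewise lasso $\widehat\gamma_j$ is a minimizer of
$$W_n(\gamma)=\|X_j-Z_{-j}^\top\gamma\|_n^2+\omega_j\|\gamma\|_1. \tag{2}$$
The sample versions of the four quantities above are
$$\widehat e=Y-Z^\top\theta_\tau^{init},\qquad \widehat\pi=\mathbb P_nI(|\widehat e|\le\tau),\qquad \widehat V_j=X_j-Z_{-j}^\top\widehat\gamma_j,\qquad \widehat v_j=\mathbb P_nX_j\widehat V_j .$$
The estimator of Han et al. (2022) is
$$\widehat\beta_{\tau,j}=\beta_{\tau,j}^{init}+\frac{\mathbb P_n\widehat V_j\psi_\tau(\widehat e)}{\widehat v_j\,\widehat\pi}. \tag{3}$$

### 2.2. Theoretical results

Let $S=EZZ^\top$, $s=1+\|\beta^*\|_0$ and $r_n=\sqrt{\log p/n}$. Call $U$ *$K$-sub-Gaussian* if $P(|U|\ge Kt)\le2\exp(-t^2)$ for all $t>0$. The distributions may change with $n$, but the positive constants below may not. The dimension may be bounded or may grow. We write $C_0$ for the universal constant in Bernstein's inequality (A.2).

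- **(A1)** $E|\epsilon|\le M_1$, and $\epsilon$ has a density bounded by $L$.
- **(A2)** The eigenvalues of $S$ lie in $[m,M]$.
- **(A3)** For every unit vector $a$, the variable $a^\top S^{-1/2}Z$ is $A_0$-sub-Gaussian.
- **(A4)** $s^3(\log p)^2\log(np)=o(n)$, $\ \|\gamma_j^*\|_1r_n=o(1)$, and $\omega_j\asymp r_n$.
- **(A5)** Either (a) $d=O(n)$, or (b) $\omega_j\ge2C_0A_0^2Mr_n$.

Throughout, $\tau$ and $\kappa_\tau$ are arbitrary constants satisfying
$$\tau\ge8M_1,\qquad \kappa_\tau\ge2C_0A_0\sqrt M\,\tau,\qquad\text{and}\qquad\lambda_n=\kappa_\tau r_n. \tag{4}$$

**Remark 1.** Conditions (C1)–(C6) of Han et al. (2022) imply (A1)–(A4). They contain (A1)–(A3) and $\omega_j\asymp r_n$ directly. They also require that row $j$ of $S^{-1}$ have at most $s_1$ nonzero entries, where $s_1^3s^3\log^3p=o(n^\alpha)$ for some $\alpha<1$. This gives the first part of (A4), since $\log(np)=O(\log n\log p)$.

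For the second part, write $V_j=Z^\top\rho$ with $\rho_j=1$. Then
$$m\le m\|\rho\|_2^2\le v_j\le EX_j^2\le M. \tag{5}$$
By the normal equations, $S\rho$ is a multiple of the $j$th unit vector. Hence $\|\rho\|_0\le s_1$ and $\|\gamma_j^*\|_1^2\le s_1M/m=o(r_n^{-2})$.

They further assume a bound on $\|\theta_\tau^*\|_2$ and one of two alternatives. Alternative (C6)(a) is $d=O(n)$ together with a spectral norm bound, so it implies (A5)(a). Alternative (C6)(b) is that, for some constant $N_3$ and with probability tending to one,
$$\sup\{\|Z^\top x\|_n^2:\ \|x\|_2=1,\ \|x\|_0\le2n/\log p\}\le N_3. \tag{6}$$
In this case we read $\omega_j\asymp r_n$ as having a sufficiently large constant, which is (A5)(b). Section 3 shows that their theorem is false if every constant is allowed. We do not use the bound on $\|\theta_\tau^*\|_2$, the spectral norm bound, or (6).

The results below are numbered as in Han et al. (2022). The first two are stated only in the form needed for the third. We begin with the fact that asymmetry moves only the intercept.

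**Proposition 1.** *Assume (A1), (A2) and $\tau\ge8M_1$. Then $\theta_\tau^*$ is unique and its slope is $\beta^*$. Moreover, $e$ differs from $\epsilon$ by a constant, $E\psi_\tau(e)=0$, and $P(|e|\le\tau/2)\ge1/2$.*

The initial estimator converges at the usual rates.

**Theorem 1.** *Under (A1)–(A4) and (4),*
$$\|\theta_\tau^{init}-\theta_\tau^*\|_2=O_p(\sqrt s\,r_n),\qquad\|\theta_\tau^{init}-\theta_\tau^*\|_1=O_p(sr_n).$$

We now state the main theorem.

**Theorem 2.** *Under (A1)–(A5) and (4),*
$$\sigma_{\tau,j}^{-1}\sqrt n\,(\widehat\beta_{\tau,j}-\beta_j^*)\to N(0,1)\ \text{ in distribution},\qquad\text{where }\ \sigma_{\tau,j}^2=\frac{E\psi_\tau^2(e)}{v_j\pi^2}.$$

Confidence intervals follow on estimating the variance by $\widehat\sigma_{\tau,j}^2=\mathbb P_n\psi_\tau^2(\widehat e)/(\widehat v_j\widehat\pi^2)$.

**Corollary 1.** *Under the conditions of Theorem 2, for each $\alpha\in(0,1)$ the interval $\widehat\beta_{\tau,j}\pm n^{-1/2}\widehat\sigma_{\tau,j}\Phi^{-1}(1-\alpha/2)$ covers $\beta_j^*$ with probability tending to $1-\alpha$.*

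The same proof gives the expansion used for simultaneous inference.

**Theorem 3.** *If the conditions of Theorem 2 hold for each $j$ in a set $G$ of fixed size, then*
$$\max_{j\in G}\Big|\widehat\beta_{\tau,j}-\beta_j^*-\frac{\mathbb P_n\widehat V_j\psi_\tau(e)}{\widehat v_j\widehat\pi}\Big|=o_p(n^{-1/2}).$$

## 3. The nodewise tuning parameter

When $d$ is much larger than $n$, a small constant in $\omega_j$ lets the nodewise lasso overfit. If it overfits only part of the sample, the variance of $\widehat\beta_{\tau,j}$ is inflated.

Take $d=n^2+1$ and
$$X=(V,\ \sqrt2\,\eta g_1,\ \dots,\ \sqrt2\,\eta g_{n^2})^\top,$$
where $V$ is a uniform random sign, $\eta$ is Bernoulli$(1/2)$, the $g_k$ are standard normal, and all are independent. Let $\mu^*=0$, $\beta^*=0$, $\epsilon\sim N(0,1)$, $j=1$ and $\omega_1=r_n/20$.

**Proposition 2.** *This model satisfies (A1)–(A4), and also Conditions (C1)–(C6) of Han et al. (2022) if any constant is allowed in $\omega_j\asymp r_n$. For every $\tau$ and $\kappa_\tau$ as in (4), the statistic $\sigma_{\tau,1}^{-1}\sqrt n(\widehat\beta_{\tau,1}-\beta_1^*)$ does not converge in distribution to $N(0,1)$.*

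Thus (A5) cannot be deleted from Theorem 2, even if (6) is assumed.

## 4. Concluding remarks

The proof rests on two facts: the Huber score is piecewise linear, and the errors are independent of the design. The first confines the remainder to a narrow band. The second makes the Gram matrix of that band close to a small multiple of $S$.

We do not claim that the rate in (A4) is optimal. We have also not treated the heteroscedastic extension in Han et al. (2022), which concerns a different, sample-split estimator.

## Appendix A. Proofs

We drop the subscripts from $l_\tau,\psi_\tau,\omega_j,\gamma_j^*,V_j,v_j$ and their estimates. "With high probability" means with probability tending to one.

### A.1. Preliminaries

Put $q(x,u)=l(x-u)-l(x)+\psi(x)u$. This function is nonnegative and convex in $u$, and
$$q(x,u)=u^2/2\qquad\text{if }|x|,|u|\le\tau/2. \tag{A.1}$$
In particular, $q(x,u)>0$ whenever $|x|\le\tau/2$ and $u\ne0$.

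**Proof of Proposition 1.** The continuous function $a\mapsto E\psi(\epsilon-a)$ runs from $\tau$ to $-\tau$, so it has a zero $a$. Since $\psi$ is odd and 1-Lipschitz,
$$|\psi(a)|=|E\{\psi(\epsilon-a)-\psi(-a)\}|\le M_1<\tau .$$
Hence $|a|\le M_1$. Put $e=\epsilon-a$. Markov's inequality gives $P(|e|>\tau/2)\le4M_1/\tau\le1/2$. For $\Delta\ne0$, independence and (A2) give
$$El(e-Z^\top\Delta)-El(e)=Eq(e,Z^\top\Delta)>0.$$
So $(\mu^*+a,\beta^{*\top})^\top$ is the unique minimizer. ∎

We use Bernstein's inequality in the following form (Vershynin, 2018, Sections 2.7–2.8). If $(U_i,U_i')$ are independent copies of a pair whose components are $K$- and $K'$-sub-Gaussian, then
$$P\big(|\mathbb P_nUU'-EUU'|>C_0KK'x\big)\le2\exp(-nx^2),\qquad0<x\le1. \tag{A.2}$$
Define
$$B=\max_{i,k}|Z_{i,k}|\ge1,\qquad b_n=\sqrt{\log(np)},\qquad\xi=\mathbb P_nZ\psi(e),\qquad\zeta=\mathbb P_nZ_{-j}V.$$

**Lemma 1.** *Assume (A1)–(A4) and (4).*

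*(i) $B=O_p(b_n)$ and $\|\xi\|_\infty+\|\zeta\|_\infty=O_p(r_n)$.*

*(ii) The set $\{k:|\xi_k|>\lambda_n\}$ has $O_p(1)$ elements. Under (A5)(b), so does $\{k:|\zeta_k|>\omega/2\}$.*

*(iii) For any nonrandom Borel set $H=H_n\subset\mathbb R$, simultaneously for all $a\in\mathbb R^p$,*
$$\big|\mathbb P_nI(e\in H)(Z^\top a)^2-P(e\in H)\,a^\top Sa\big|\le O_p(r_n)\|a\|_1^2 .$$

**Proof.** By (A2), (A3) and (5), the variables $Z_k$, $I(e\in H)Z_k$ and $V$ are $A_0\sqrt M$-sub-Gaussian. A union bound gives $B=O_p(b_n)$. Also, $\psi(e)$ is $2\tau$-sub-Gaussian.

Apply (A.2) with $x=tr_n$ to the entries of $\xi$, of $\zeta$, and of $\mathbb P_nI(e\in H)ZZ^\top-P(e\in H)S$. All these entries have mean zero. For fixed $t$ and large $n$, each exceptional probability is at most $2p^{-t^2}$. Since $p\ge2$, a union bound with $t$ large gives (i) and (iii). Taking $t=1$ shows that each set in (ii) has expected size at most 2. ∎

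The first part of (A4) says that $sr_nb_n\sqrt{s\log p}\to0$. We may therefore fix a nonrandom band width $\delta=\delta_n$ with
$$sr_nb_n=o(\delta)\qquad\text{and}\qquad\delta\sqrt{s\log p}\to0. \tag{A.3}$$
In particular $\delta\to0$, and we assume $\delta\le\tau/2$.

### A.2. Proof of Theorem 1

Let $\widehat\Delta=\theta_\tau^{init}-\theta_\tau^*$. Put $\Delta=t\widehat\Delta$, where $t\in(0,1]$ is as large as possible subject to $B\|\Delta\|_1\le\delta$. Then $\|\Delta\|_1\le\delta$ and $\max_i|Z_i^\top\Delta|\le\delta$.

Let $T$ consist of $0$, the support of $\beta^*$, and all $k$ with $|\xi_k|>\lambda_n$. By Lemma 1(ii), $|T|=O_p(s)$. By convexity, the objective (1) is no larger at $\theta_\tau^*+\Delta$ than at $\theta_\tau^*$. Hence
$$\mathbb P_nq(e,Z^\top\Delta)\le\xi^\top\Delta+2\lambda_n(\|\Delta_T\|_1-\|\Delta_{T^c}\|_1)\le(\|\xi\|_\infty+3\lambda_n)\|\Delta_T\|_1-\lambda_n\|\Delta\|_1 .$$
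On the other hand, (A.1), Lemma 1(iii) and Proposition 1 give
$$\mathbb P_nq(e,Z^\top\Delta)\ge\tfrac12\mathbb P_nI(|e|\le\tau/2)(Z^\top\Delta)^2\ge\tfrac m4\|\Delta\|_2^2-O_p(r_n\delta)\|\Delta\|_1 .$$
Since $\delta\to0$ and $\|\Delta_T\|_1\le|T|^{1/2}\|\Delta\|_2$, with high probability
$$\tfrac m4\|\Delta\|_2^2+\tfrac12\lambda_n\|\Delta\|_1\le O_p(\sqrt s\,r_n)\|\Delta\|_2 .$$
This gives first $\|\Delta\|_2=O_p(\sqrt s\,r_n)$ and then $\|\Delta\|_1=O_p(sr_n)$.

By (A.3), $B\|\Delta\|_1=o_p(\delta)$, whereas $t<1$ would force $B\|\Delta\|_1=\delta$. So with high probability $\Delta=\widehat\Delta$, which proves the theorem and also gives
$$\max_i|Z_i^\top\widehat\Delta|\le\delta. \tag{A.4}$$
∎

### A.3. Proofs of Theorem 2, Corollary 1 and Theorem 3

The residual vector $\widehat V$ is unique and depends only on the design. The optimality conditions for (2) give
$$\max_{k\ne j}|\mathbb P_n\widehat VZ_k|\le\omega/2,\qquad\widehat v=\|\widehat V\|_n^2+\tfrac12\omega\|\widehat\gamma\|_1. \tag{A.5}$$
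Consequently
$$\|\widehat V\|_n^2\le\widehat v\le W_n(\widehat\gamma)\le W_n(0)=O_p(1). \tag{A.6}$$
Also $\widehat v>0$ unless $\|X_j\|_n=0$, an event whose probability tends to zero. The next lemma is the main step.

**Lemma 2.** *Under (A1)–(A4) and (4), we have $\widehat\pi-\pi=O_p(\delta)$ and*
$$\widehat v\widehat\pi(\widehat\beta_{\tau,j}-\beta_j^*)=\mathbb P_n\widehat V\psi(e)+o_p(n^{-1/2}).$$

**Proof.** Work on the event (A.4), and put
$$u_i=Z_i^\top\widehat\Delta,\qquad w_i=I(|e_i|\le\tau),\qquad h_i=I\big(\big||e_i|-\tau\big|\le\delta\big).$$
By (A1), $Eh_i\le4L\delta$. If $h_i=0$, the segment from $e_i$ to $\widehat e_i=e_i-u_i$ contains no kink of $\psi$. Since the slope of $\psi$ is always 0 or 1,
$$|I(|\widehat e_i|\le\tau)-w_i|\le h_i,\qquad\psi(\widehat e_i)=\psi(e_i)-w_iu_i+R_i,\qquad|R_i|\le h_i|u_i|.$$
The first bound gives $|\widehat\pi-\pi|\le\mathbb P_nh+|\mathbb P_nw-\pi|=O_p(\delta)$. Substituting the expansion into (3) gives
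$$\widehat v\widehat\pi(\widehat\beta_{\tau,j}-\beta_j^*)-\mathbb P_n\widehat V\psi(e)
=\underbrace{\widehat v(\widehat\pi-\pi)\widehat\Delta_j}_{T_1}+\underbrace{\pi(\widehat v\widehat\Delta_j-\mathbb P_n\widehat Vu)}_{T_2}-\underbrace{\mathbb P_n(w-\pi)\widehat Vu}_{T_3}+\underbrace{\mathbb P_n\widehat VR}_{T_4}.$$

By Theorem 1 and (A.6), $T_1=O_p(\delta\sqrt s\,r_n)$. By (A.5), $|T_2|\le\omega\|\widehat\Delta\|_1/2=O_p(sr_n^2)$.

For $T_3$, condition on the design. Hoeffding's inequality states that $P(|\sum_ia_i(w_i-\pi)|>x\|a\|_2)\le2\exp(-2x^2)$. Apply it with $a_i=\widehat V_iZ_{i,k}/n$, for which $\|a\|_2\le B\|\widehat V\|_n/\sqrt n$. A union bound over $k$ gives
$$|T_3|\le\|\mathbb P_n(w-\pi)\widehat VZ\|_\infty\|\widehat\Delta\|_1=O_p(b_nr_n\cdot sr_n).$$

For $T_4$, the Cauchy–Schwarz inequality gives
$$T_4^2\le(\mathbb P_nh\widehat V^2)(\mathbb P_nhu^2).$$
Given the design, the first factor has mean at most $4L\delta\|\widehat V\|_n^2$, so it is $O_p(\delta)$. The band is nonrandom, so Lemma 1(iii) applies to the second factor:
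$$\mathbb P_nhu^2\le4LM\delta\|\widehat\Delta\|_2^2+O_p(r_n)\|\widehat\Delta\|_1^2=O_p\{(\delta+sr_n)sr_n^2\}=O_p(\delta sr_n^2).$$
Thus $T_4=O_p(\delta\sqrt s\,r_n)$.

By the first part of (A.3), all four terms are $O_p(\delta\sqrt s\,r_n)$. By the second part, this is $o_p(n^{-1/2})$. ∎

To identify the variance we need only consistency of the nodewise residuals, with no rate.

**Lemma 3.** *Under the conditions of Theorem 2, $\|\widehat V-V\|_n=o_p(1)$.*

**Proof.** Let $D=\widehat\gamma-\gamma^*$, with a zero inserted in coordinate $j$, so that $V-\widehat V=Z^\top D$. By (A.6) and (A4),
$$\|Z^\top D\|_n=O_p(1),\qquad\|D\|_1=O_p(1/r_n). \tag{A.7}$$
Put $J=\{k:|\zeta_k|>\omega/2\}$. Expanding $W_n(\widehat\gamma)\le W_n(\gamma^*)$ and using $\|\widehat\gamma\|_1\ge\|D\|_1-\|\gamma^*\|_1$ gives
$$\|Z^\top D\|_n^2\le2\zeta^\top D_{-j}-\omega\|D\|_1+2\omega\|\gamma^*\|_1\le2\|\zeta_J\|_2\|D\|_2+o(1). \tag{A.8}$$
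Under (A5)(b), Lemma 1(i) and (ii) give $\|\zeta_J\|_2=O_p(r_n)$. Lemma 1(iii) with $H=\mathbb R$, together with (A.7), gives $m\|D\|_2^2=O_p(1/r_n)$. So the right side of (A.8) is $O_p(r_n^{1/2})+o(1)$. Case (A5)(a) is treated in Section A.4. ∎

**Proof of Theorem 2.** Given the design, $\sqrt n\,\mathbb P_n(\widehat V-V)\psi(e)$ has mean zero and variance at most $\tau^2\|\widehat V-V\|_n^2$. By Lemma 3 it is $o_p(1)$. Lemma 3 also gives $\widehat v=\mathbb P_nX_jV+o_p(1)=v+o_p(1)$. Since $v\ge m$ and $\pi\ge1/2$, Lemma 2 becomes
$$\sqrt n(\widehat\beta_{\tau,j}-\beta_j^*)=\frac1{v\pi\sqrt n}\sum_{i=1}^nV_i\psi(e_i)+o_p(1).$$
The summands are independent and centred, with variance $vE\psi^2(e)$ and bounded third absolute moments. With $x_0=\min\{\tau,1/(4L)\}$ we have $P(|e|>x_0)\ge1/2$, so $E\psi^2(e)\ge x_0^2/2$. Lyapunov's theorem completes the proof. ∎

**Proofs of Corollary 1 and Theorem 3.** On the event (A.4), $|\psi^2(\widehat e_i)-\psi^2(e_i)|\le2\tau\delta$. Hence $\widehat\sigma_{\tau,j}/\sigma_{\tau,j}\to1$ in probability, which proves Corollary 1. Theorem 3 follows on dividing the expansion in Lemma 2 by $\widehat v_j\widehat\pi$ for each $j\in G$. ∎

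### A.4. Small constants in the nodewise penalty

This section is not needed for the results of Section 2 when (A5)(b) holds.

**Proof of Lemma 3 under (A5)(a).** Each $\zeta_k$ is an average of independent centred variables with bounded fourth moments. Since $d=O(n)$,
$$E\|\zeta_J\|_2^2\le\frac4{\omega^2}\sum_kE\zeta_k^4=O\Big(\frac d{n\log p}\Big)=o(1).$$
By (A.8), it remains to show that $\|D\|_2=O_p(1)$.

We use the matrix deviation inequality (Vershynin, 2018, Theorem 9.1.1). Suppose $Ezz^\top=I_p$ and $a^\top z$ is $A_0$-sub-Gaussian for all unit vectors $a$. Then for $n$ independent copies of $z$ and any bounded $\mathcal T\subset\mathbb R^p$,
$$E\sup_{x\in\mathcal T}\big|\|z^\top x\|_n-\|x\|_2\big|\le CA_0^2n^{-1/2}E\sup_{x\in\mathcal T}|g^\top x|,$$
where $g\sim N(0,I_p)$ and $C$ is universal. Take $z=S^{-1/2}Z$ and $\mathcal T=\{S^{1/2}a:\|a\|_1\le1\}$. The last expectation is $E\|S^{1/2}g\|_\infty=O(\sqrt{\log p})$. By homogeneity and (A.7),
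$$\sqrt m\,\|D\|_2\le\|Z^\top D\|_n+O_p(r_n)\|D\|_1=O_p(1).\qquad∎$$

**Proof of Proposition 2.** *The conditions.* Here $S=I_p$, $s=s_1=1$, $\gamma^*=0$, $v=1$, and $\theta_\tau^*=0$ for every $\tau$. Condition (A3) follows from $E\exp(a^\top X)\le\exp(\|a\|_2^2)$. Only (6) needs an argument.

An $n\times k$ standard Gaussian matrix has spectral norm at most $C(\sqrt n+\sqrt k+t)$ with probability at least $1-2\exp(-t^2)$ (Vershynin, 2018, Theorem 4.4.5). Take $k=\lfloor2n/\log p\rfloor$ and $t=2\sqrt n$, and apply a union bound over the at most $p^k\le\exp(2n)$ choices of columns. Multiplying rows by $\sqrt2\eta_i$ increases the norm by a factor of at most $\sqrt2$, and the first two columns add at most $2\sqrt n$. This proves (6).

*Overfitting.* On the observations with $\eta_i=0$, the residual $\widehat V_i$ equals $V_i$ minus the fitted intercept. These form about half the sample, and their empirical variance of $V$ tends to one. Hence $\|\widehat V\|_n^2\ge1/2-o_p(1)$.

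We next exhibit a $\gamma$ that almost interpolates the other $n_1$ observations. Let $y$ and $\mathbf g_k$ in $\mathbb R^{n_1}$ list the values of $V$ and $g_k$ on those observations. Condition on all $(V_i,\eta_i)$, and decompose
$$\mathbf g_k=a_ky/\sqrt{n_1}+\mathbf g_k^\perp,\qquad \mathbf g_k^\perp\perp y.$$
The $a_k$ are independent standard normal variables, independent of the $\mathbf g_k^\perp$. Let $\mathcal K$ index the $n$ largest $a_k$, and let $\bar a$ and $\bar{\mathbf g}$ be the averages of $a_k$ and $\mathbf g_k^\perp$ over $\mathcal K$. Then $E\|\bar{\mathbf g}\|_2^2\le1$. The number of $a_k$ exceeding $\sqrt{\log n}$ is binomial with mean of order $n^{3/2}/\sqrt{\log n}$. So $\bar a\ge\sqrt{\log n}$ with high probability.

Let $\gamma$ equal $\sqrt{n_1/2}/(n\bar a)$ on the columns indexed by $\mathcal K$, and zero elsewhere. Its fitted vector on the $n_1$ observations is $y+\sqrt{n_1}\,\bar{\mathbf g}/\bar a$. Therefore
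$$W_n(\gamma)\le\frac{n-n_1}n+\frac{\|\bar{\mathbf g}\|_2^2}{\bar a^2}+\frac{\omega\sqrt{n/2}}{\bar a}\le\frac12+\frac1{20}+o_p(1).$$
By (A.6), $1/2-o_p(1)\le\|\widehat V\|_n^2\le\widehat v\le11/20+o_p(1)$. So the event $\mathcal E=\{3/2\le\|\widehat V\|_n^2/\widehat v^2\le3\}$, which depends only on the design, has probability tending to one.

*The variance.* Lemma 2 does not require (A5). It shows that the statistic equals $Q_n+o_p(1)$, where
$$Q_n=I(\mathcal E)\,\frac{\sqrt n\,\mathbb P_n\widehat V\psi(e)}{\widehat v\,\{E\psi^2(e)\}^{1/2}}.$$
Conditioning on the design gives $\liminf EQ_n^2\ge3/2$ and, because $\psi$ is bounded, $\sup_nEQ_n^4<\infty$. If $Q_n$ converged to $N(0,1)$, uniform integrability would force $EQ_n^2\to1$, a contradiction. ∎
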